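# Robust Sparse Voting with Optimal Participation and Malicious Minorities

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse voting, each voter scores a few alternatives on a personal scale. Allouah, Guerraoui, Hoang and Villemaud designed a rule under which no voter moves a score by more than $L$. It recovers a nonconstant unanimous preference, with output range at least 1, when voters are pairwise comparable and every alternative has $8\bar s^2/L$ votes. Here $\bar s$ is the ratio of the largest to the smallest nonzero gap in the preference, and it is unbounded.

We give a deterministic polynomial-time rule for which $\lceil 1/(2L)\rceil$ votes suffice under the same assumptions, and we show that no smaller number works for all preferences. Unanimity is not needed: recovery stays exact whenever pairwise comparable supporters outnumber the other voters by $1/(2L)$ on each alternative. The rule tolerates small errors in the supporters' scores when their overlaps are well spread. At a higher threshold, it replaces comparability by the requirement that the supporters determine the preference redundantly. A variant recovers, on a possibly smaller scale, any preference held by a pairwise comparable group with a strict majority on every alternative. Under this reading, the sparse majority conjecture of Allouah et al. is false.

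## 1 INTRODUCTION

A platform that scores many videos, papers or products must work with incomplete ballots. Its voters use different scales, and some of them lie. Allouah et al. [1] formalized this task as *robust sparse voting*. A rule must be *$L$-Lipschitz resilient*, meaning that one voter changes each score by at most $L$. It must also recover a unanimous preference $\theta_*$ up to a positive affine map, with output range at least 1, once voters are pairwise comparable and each alternative has $N_0$ votes. Their main theorem [1, Theorem 3] states that the rule Mehestan achieves this with

$$N_0=\frac{8\,\bar s(\theta_*)^2}{L},\qquad \bar s(\theta_*)=\frac{\max_{a,b}|\theta_{*a}-\theta_{*b}|}{\min_{a,b:\,\theta_{*a}\ne\theta_{*b}}|\theta_{*a}-\theta_{*b}|}. \tag{1}$$

We know of no later improvement. The guarantee has three limitations.

**Participation.** The threshold diverges when two alternatives are nearly tied. With $A$ alternatives and no ties, $\bar s\ge A-1$. The authors ask whether the tension between resilience and participation is inherent.

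**Dissent.** A single dissenting ballot voids the promise of exact recovery. The authors conjecture, informally, that a resilient rule cannot recover every preference shared by a majority of sufficiently active voters.

**Overlap.** Every two voters must have two alternatives in common, which short ballots rarely do.

### 1.1 Contributions

- We construct an $L$-resilient polynomial-time rule, NestVote, that replaces (1) by $N_0=\lceil 1/(2L)\rceil$. This is exactly the best threshold valid for all preferences (Theorems 1 and 2).
- The rule remains exact against malicious minorities. It suffices that pairwise comparable supporters lead by $1/(2L)$ on every alternative, and this lead is optimal. Under the same lead, small errors in the supporters' scores cause proportionally small output errors, provided their overlaps are well spread.
- For $A\ge3$, the rule also works without comparability. Under unanimity, it suffices that the nonconstant ballots still determine $\theta_*$ after any deletion of fewer than $(A-2)/(2L)$ of them.
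- We refute the sparse majority conjecture when the majority is pairwise comparable and is counted among the voters of each alternative (Theorem 3). We also show that three stronger requirements are impossible.

### 1.2 Applications

Take $A=300$ and $L=0.1$, as in the experiments of [1], and a preference without ties. Bound (1) asks for more than seven million votes per alternative. Under the same assumptions, NestVote needs five.

Dropping comparability allows very short ballots. If the preference has no ties and each honest voter scores three random alternatives, then $O(A\log A)$ honest voters suffice with high probability, for fixed $L$ and a fixed number of attackers (Corollary 1).

### 1.3 Structure of the Paper

Section 2 gives the model, Section 3 our primitives, and Section 4 the rule and its guarantees. Section 5 discusses related work. Complete proofs are in Appendices A to E, and Appendix F gives two extensions.

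## 2 ROBUST SPARSE VOTING

There are $N$ voters and $A\ge2$ alternatives. Voter $n$ has a voting right $w_n\ge0$ and a ballot $\theta_n\in\mathbb R^{A_n}$, where $A_n\subseteq[A]$. Let $N_a$ be the set of voters who scored $a$. For a set $S$ of voters, write $w(S)=\sum_{n\in S}w_n$ and $\bar S=[N]\setminus S$. We write $y\sim x$ if $y=sx+\tau\mathbf 1$ with $s>0$ and $\tau\in\mathbb R$.

A *preference* is a nonconstant vector $x\in\mathbb R^A$. Its normalization is

$$\nu(x)_a=\frac{2x_a-\max x-\min x}{\max x-\min x}\in[-1,1].$$

Our rules discard ballots with fewer than two distinct scores, and all hypotheses refer to the remaining ballots. Under the hypotheses of [1, Theorem 3], nothing is discarded.

### 2.1 Lipschitz Resilience

We use the weighted definition from the appendix of [1]. It implies the version with unit rights.

**Definition 1.** A rule Vote is *$L$-resilient* if it treats a voter with zero right as absent and, for all ballots $\boldsymbol\theta$ and rights $w,w'$,

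$$\|\mathrm{Vote}(w,\boldsymbol\theta)-\mathrm{Vote}(w',\boldsymbol\theta)\|_\infty\le L\|w-w'\|_1 .$$

### 2.2 Recovery and Majorities

An output $\rho$ *recovers* $x$ if $\rho\sim x$. It does so *nontrivially* if also $\max\rho-\min\rho\ge1$.

The *supporters* of $x$ form the set $S_x=\{n:\theta_n\sim x|_{A_n}\}$. Voters $n,m$ are *comparable* if both ballots take at least two values on $A_n\cap A_m$. Comparability in the sense of [1] implies this. A set is comparable if every two of its members are.

**Definition 2.** The *lead* of a set $H$ of voters on $a$, and its overall lead, are

$$\ell_a(H)=w(N_a\cap H)-w(N_a\setminus H),\qquad \ell(H)=\min_a\ell_a(H).$$

The hypotheses of sparse unanimity in [1] say that, with unit rights, the whole electorate supports $\theta_*$, is comparable, and has lead at least $N_0$.

**Definition 3.** A rule satisfies *sparse majority* if it recovers $x$ whenever some comparable set $H\subseteq S_x$ has $\ell(H)>0$.

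*Example.* Let $\theta_*=(0,10^{-6},2\cdot10^{-6},1)$. Suppose 1000 supporters score $\{1,2,3\}$, another 1000 score $\{2,3,4\}$, and 995 attackers submit arbitrary ballots. The 2000 supporters are comparable and have lead at least 5. For $L=0.1$, Theorem 1 gives exact, nontrivial recovery.

### 2.3 Redundancy

A set $S\subseteq S_x$ *determines* $x$ if every preference supported by all of $S$ is equivalent to $x$.

**Definition 4.** The *redundancy* of $H\subseteq S_x$ is

$$\kappa(H)=\min\{w(H\setminus S): S\subseteq H\text{ does not determine }x\}.$$

## 3 ROBUST PRIMITIVES

Mehestan divides its resilience budget among several aggregation stages. We instead pass intervals from stage to stage, all indexed by a common *level* $t\ge0$. The budget is spent once, when the final intervals are converted to scores.

### 3.1 Interval Median

Let $I=(I_n)_{n\in N_a}$ be nonempty closed intervals, possibly unbounded. Write $z<I_n$ if $z$ is below every point of $I_n$, and define $z>I_n$ likewise. Set

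$$\mathrm{Med}_{a,t}(w,I)=\big\{z\in\mathbb R:\ \ell_a(\{n:z<I_n\})\le t\ \text{ and }\ \ell_a(\{n:z>I_n\})\le t\big\}.$$

Thus $z$ is rejected when the voters who find it too low, or those who find it too high, lead by more than $t$.

**Lemma 1.**

(a) $\mathrm{Med}_{a,t}(w,I)$ is a nonempty closed interval. It meets $[-1,1]$ if all $I_n\subseteq[-1,1]$.

(b) If $I_n\subseteq I'_n$ for all $n$ and $t'\ge t+\|w-w'\|_1$, then $\mathrm{Med}_{a,t}(w,I)\subseteq\mathrm{Med}_{a,t'}(w',I')$.

(c) If $\ell_a(H)>t$ and $I_n\subseteq[\alpha,\beta]$ for all $n\in H\cap N_a$, then $\mathrm{Med}_{a,t}(w,I)\subseteq[\alpha,\beta]$.

(d) If $\ell_a(H)\ge0$ and $z\in I_n$ for all $n\in H\cap N_a$, then $z\in\mathrm{Med}_{a,t}(w,I)$.

### 3.2 Integration over Levels

Call a family of nonempty closed intervals $J(w,t)$ *nested* if

$$J(w,t)\subseteq J(w',t')\quad\text{whenever}\quad t'\ge t+\|w-w'\|_1 .$$

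By Lemma 1(b), the level-$t$ median of nested families is again nested. Medians can therefore be composed without loss. Let $\pi(J)$ denote the point of $J$ closest to 0.

**Lemma 2.** If $J(w,t)\subseteq[-1,1]$ is nested and $K>0$, then $w\mapsto\int_0^K\pi(J(w,t))\,dt$ is 1-Lipschitz for the $\ell_1$ norm.

*Sketch of proof.* Changing the rights by $\delta$ shifts the levels by at most $\delta$. The integrand is monotone, has constant sign, and is bounded by 1. Appendix A proves Lemmas 1 and 2.

### 3.3 Strength and Margin

Our last primitive handles voters who are not comparable. Assume $A\ge3$. Each ballot defines a linear space

$$V_n=\{y\in\mathbb R^A: y|_{A_n}\in\operatorname{span}(\theta_n,\mathbf 1)\}.$$

Let $V(S)=\bigcap_{n\in S}V_n$, with $V(\emptyset)=\mathbb R^A$, and let $d(S)=\dim V(S)-2$. For $S\subseteq S_x$, the number $d(S)\ge0$ counts the degrees of freedom left besides scale and translation. Define the *strength* of $H\subseteq S_x$ and the *margin* of $x$ by

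$$\sigma(H)=\min_{S\subseteq H:\ d(S)>0}\frac{w(H\setminus S)}{d(S)},\qquad M(w,x)=\sigma(S_x)-w(\bar S_x).$$

**Lemma 3.**

(a) A set $S\subseteq S_x$ determines $x$ if and only if $d(S)=0$. For $H\subseteq S_x$, we have $\kappa(H)/(A-2)\le\sigma(H)\le\kappa(H)$. Both $\sigma$ and $\kappa$ are nondecreasing in $H$ and ignore voters with zero right.

(b) $M(w,x)$ is 1-Lipschitz in $w$ and is at most $\ell(S_x)$. Up to equivalence, at most one preference has positive margin. These statements also hold if $\kappa$ replaces $\sigma$ in the definition of $M$.

(c) In polynomial time, one can find the preference with positive margin and compute its margin, or decide that there is none.

*Sketch of proof.* If $x$ has positive margin, every minimizer of $w(\bar S)/(d(S)+1)$ satisfies $V(S)=\operatorname{span}(x,\mathbf 1)$. Minimizing this ratio reduces to submodular minimization. The full proof is in Appendix B.

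## 4 OUR ALGORITHM: NESTVOTE

### 4.1 Description of NestVote

Fix $L>0$ and put $K=1/(2L)$. Steps 2 to 4 are performed at every level $t$.

**1. Pairwise alignment.** For comparable $n,m$, let $g_{nm}$ be the increasing affine map that sends the minimum and maximum of $\theta_m$ on $A_n\cap A_m$ to those of $\theta_n$ on the same set. In particular, $g_{nn}$ is the identity. For $a\in A_m$, set

$$I_{nma}=\begin{cases}\{g_{nm}(\theta_{ma})\}&\text{if $n,m$ are comparable},\\ \mathbb R&\text{otherwise.}\end{cases}$$

**2. Ballot completion.** Extend each ballot to a box, on its voter's own scale:

$$B_n(t)=\prod_{a\in[A]}\mathrm{Med}_{a,t}\big(w,(I_{nma})_{m\in N_a}\big).$$

**3. Normalization and aggregation.** If $B_n(t)$ is bounded and contains no constant vector, let $R_{na}(t)=\{\nu(y)_a:y\in B_n(t)\}$. Otherwise let $R_{na}(t)=[-1,1]$. Set

$$C_a(t)=[-1,1]\cap\mathrm{Med}_{a,t}\big(w,(R_{na}(t))_{n\in N_a}\big).$$

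**4. Margin test.** If $A\ge3$ and some preference $y$ has $M(w,y)>t$, let $J_a(t)=\{\nu(y)_a\}$. Otherwise let $J_a(t)=C_a(t)$.

**5. Integration.** Return the scores

$$\rho_a=L\int_0^{K}\pi(J_a(t))\,dt .$$

### 4.2 Theoretical Guarantees

**Theorem 1.** NestVote is $L$-resilient and runs in polynomial time on rational inputs. Let $\theta_*$ be a preference, let $x=\nu(\theta_*)$, and let $H$ be a set of voters. Whatever the ballots outside $H$, the following hold.

(i) *Comparable majorities.* If $H\subseteq S_x$ is comparable and $\ell(H)\ge\frac1{2L}$, then $\rho=x/2$.

(ii) *No comparability.* If $A\ge3$, $H\subseteq S_x$ and $\sigma(H)\ge\frac1{2L}+w(\bar H)$, then $\rho=x/2$. The condition on $\sigma(H)$ holds in particular when $\kappa(H)\ge(A-2)\big(\frac1{2L}+w(\bar H)\big)$.

(iii) *Noise.* Let $0<\gamma\le2$ and $0\le\varepsilon\le\gamma/20$. Suppose that each $n\in H$ has a ballot equivalent to a vector within $\ell_\infty$ distance $\varepsilon$ of $x|_{A_n}$. Suppose also that $x$ has range at least $\gamma$ on $A_n\cap A_m$ for all distinct $n,m\in H$. If $\ell(H)\ge\frac1{2L}$, then $\|\rho-x/2\|_\infty\le10\varepsilon/\gamma$.

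The vector $x/2$ is equivalent to $\theta_*$ and has range 1. Taking $H=[N]$ in (i) shows that NestVote is sparsely unanimous and nontrivial in the sense of [1], with

$$N_0=\left\lceil\frac1{2L}\right\rceil .$$

*Sketch of proof.* Every step preserves nestedness, so Lemma 2 gives resilience. In case (i), at each level $t<K$, every member of $H$ completes its ballot to a single vector equivalent to $\theta_*$. These voters then control the second median. In case (ii), the margin test succeeds at all these levels. Appendix C gives the full proof.

**Corollary 1.** Let $A\ge3$, let $\theta_*$ have no ties, and give all voters unit rights. Fix an integer $f\ge0$ and $\delta\in(0,1)$, and put $k=f+\lceil1/(2L)\rceil$. Suppose that at least $k\lceil A\ln(kA/\delta)\rceil$ supporters each score an independent, uniformly random triple of alternatives. With probability at least $1-\delta$, NestVote returns $\nu(\theta_*)/2$ for every choice of at most $f$ additional ballots.

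**Trade-off discussion.** The factor $1/L$ in (1) is unavoidable, and our constant is exact.

**Theorem 2.** Let $j\ge0$ and $k\ge1$ be integers. Consider unit-right voters with complete ballots, of whom $j+k$ report $\theta_*$ and $j$ report $-\theta_*$. Form a second profile by changing $k$ ballots from $\theta_*$ to $-\theta_*$. If an $L$-resilient rule nontrivially recovers the majority preference in both profiles, then $k\ge1/(2L)$.

With $j=0$, this shows that $\lceil1/(2L)\rceil$ is the least threshold valid for all preferences. With large $j$, it shows that more participation cannot compensate for a smaller lead.

**Sparse majority.** A smaller lead still permits exact recovery, on a smaller scale.

**Theorem 3.** There is an $L$-resilient polynomial-time rule that satisfies sparse majority, together with parts (i) and (ii) of Theorem 1. If a comparable set $H\subseteq S_{\theta_*}$ has $\ell(H)>0$, the rule outputs $c\,\nu(\theta_*)$ for some $c\ge\min\{L\ell(H),1/2\}$.

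This refutes the conjecture of [1] in the form of Definition 3, even when nontrivial recovery of unanimous preferences is also required. Since the conjecture was informal, we note three stronger requirements that are impossible.

- Output range at least 1 for every positive lead is excluded by Theorem 2 when $L<1/2$.
- With real voting rights, no resilient rule combines sparse majority with part (iii) of Theorem 1.
- If the majority is counted in the whole electorate, no rule can recover every majority preference, whether or not it is resilient.

Appendix D proves Theorems 2 and 3 and the last two claims.

## 5 RELATED WORK

**Sparse voting and calibration.** The model, and the idea of aligning voters through commonly scored alternatives, come from [1]. Solidago [2] adapts Mehestan for deployment and adds resilient primitives. The works [3, 4] prove resilience to edits of individual comparisons or ratings. Tan et al. [5] study exact recovery under affine miscalibration without a resilience requirement. They use the linear constraints that define our spaces $V_n$, and characterize the review graphs that guarantee recovery.

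**Robust statistics and privacy.** Our interval median is a weighted form of the fault-tolerant interval function of Schmid and Schossmaier [6], which follows work of Marzullo [7]. Indexing answers by how much data must change to reach them is the idea behind propose-test-release [8] and inverse sensitivity mechanisms [9]. Lipschitz extension [10] and sensitivity preprocessing [11] give general ways to enforce bounded influence, but they are not efficient in general. Lemma 2 belongs to this family of ideas. We use it to obtain an efficient rule with the exact constant.

**Combinatorial optimization.** Our strength is a polymatroid version of Cunningham's network strength [12]. Hardt and Moitra [13] used submodular minimization to recover a subspace despite outliers, and Lemma 3(c) is in the same spirit.

## 6 CONCLUSION

For pairwise comparable supporters, the exact price of $L$-resilience is a lead of $1/(2L)$ on each alternative. Neither the gaps of the preference nor the size of the opposition affects this lead.

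Two questions remain. Without comparability, Appendix F attains the threshold $1/(2L)$ in terms of redundancy, but we do not know how to do so in time polynomial in $1/L$. We also have no noise guarantee in that setting. Our results are theoretical, and we have not evaluated NestVote empirically.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The lead $\ell_a(S)$ is nondecreasing in $S$ and 1-Lipschitz in $w$.

(a) The set $\{n:z<I_n\}$ can only grow when $z$ decreases, and it is unchanged by a small enough increase of $z$. Hence the points violating the first condition form an open, downward closed set. Symmetrically, those violating the second form an open, upward closed set. The remaining points form a closed interval.

If $w(N_a)=0$, this interval is $\mathbb R$. Otherwise, choose points $z_n\in I_n$ and let $z$ be a weighted median among them. Each of $\{n:z<I_n\}$ and $\{n:z>I_n\}$ has weight at most $w(N_a)/2$, hence lead at most 0. So $z$ belongs to the interval, which proves both remaining claims.

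(b) Let $z\in\mathrm{Med}_{a,t}(w,I)$. Since $\{n:z<I'_n\}\subseteq\{n:z<I_n\}$, the former set has lead at most $t+\|w-w'\|_1\le t'$ under $w'$. The second condition is symmetric.

(c) If $z<\alpha$, then $\{n:z<I_n\}$ contains $H\cap N_a$, so its lead exceeds $t$. The case $z>\beta$ is symmetric.

(d) Both sets in the definition avoid $H$, so their leads are at most $-\ell_a(H)\le0$. ∎

**Proof of Lemma 2.** Let $p(w,t)=\max\{0,\min J(w,t)\}$ and $q(w,t)=\max\{0,-\max J(w,t)\}$. Both lie in $[0,1]$ and are nonincreasing in $t$, and $\pi(J)=p-q$. Let $P(w)$ and $Q(w)$ be their integrals over $[0,K]$.

Put $\delta=\|w-w'\|_1$. From $J(w',t)\subseteq J(w,t+\delta)$ we get

$$P(w')\ge\int_\delta^{K+\delta}p(w,t)\,dt\ge P(w)-\delta .$$

Exchanging $w$ and $w'$ shows that $P$ is 1-Lipschitz. The same argument applies to $Q$.

Every $J(w,t)$ contains the nonempty set $J(w,0)$. Hence $P(w)$ and $Q(w)$ are never both positive. If $Q$ vanishes at both $w$ and $w'$, or $P$ does, the lemma follows. Otherwise, say $P(w)>0$ and $Q(w')>0$. By continuity, $P-Q$ vanishes at some $w''$ on the segment from $w$ to $w'$, and there $P=Q=0$. The two integrals then differ by

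$$P(w)+Q(w')\le\|w-w''\|_1+\|w''-w'\|_1=\delta .\qquad∎$$

## B Proof of Lemma 3

Write $X=\operatorname{span}(x,\mathbf 1)$. For $S\subseteq S_x$ we have $X\subseteq V(S)$.

**(a)** Suppose $d(S)=0$. Then $S$ is nonempty, since $d(\emptyset)=A-2>0$. Any $y$ supported by all of $S$ lies in $V(S)=X$, so $y=sx+\tau\mathbf 1$. Any one ballot of $S$ is nonconstant and forces $s>0$. Conversely, if $d(S)>0$, take $z\in V(S)\setminus X$. For small $\epsilon>0$, all of $S$ supports $x+\epsilon z$, which is not equivalent to $x$.

Thus $\kappa$ and $\sigma$ are minima over the same sets $S$. These satisfy $1\le d(S)\le A-2$, which gives the two inequalities.

Let $H\subseteq H'\subseteq S_x$, and let $S'\subseteq H'$ have $d(S')>0$. Then $S=S'\cap H$ has $d(S)\ge d(S')$ and $w(H\setminus S)\le w(H'\setminus S')$. This proves monotonicity. If $w(H'\setminus H)=0$, every admissible $S\subseteq H$ gives the same value for $H$ and $H'$, so the minima are equal.

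**(b)** Both $\sigma(S_x)$ and $\kappa(S_x)$ are minima of linear forms in $(w_n)_{n\in S_x}$ with coefficients in $[0,1]$. The term $w(\bar S_x)$ involves only the other coordinates. Hence both margins are 1-Lipschitz. Since $\sigma\le\kappa$, it suffices to prove the other two claims for $\kappa$.

Fix $a$ and let $S=S_x\setminus N_a$. If $S$ is empty, then $d(S)>0$. Otherwise $x$ is nonconstant outside $a$. Then $\mathbf 1$, $x$ and the unit vector $e_a$ are independent elements of $V(S)$, and again $d(S)>0$. Therefore $\kappa(S_x)\le w(S_x\cap N_a)$, and so $\kappa(S_x)-w(\bar S_x)\le\ell_a(S_x)$.

Suppose that $x$ and $y$ both have positive margin, with $w(\bar S_y)\le w(\bar S_x)$. Then

$$w(S_x\setminus S_y)\le w(\bar S_y)\le w(\bar S_x)<\kappa(S_x).$$

So $S_x\cap S_y$ determines $x$, and $y\sim x$.

**(c)** Suppose $M(w,x)>0$, and write $\sigma=\sigma(S_x)$. We claim that every minimizer of

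$$r(S)=\frac{w(\bar S)}{d(S)+1}\qquad\text{over }S\subseteq[N]\text{ with }d(S)\ge0$$

satisfies $V(S)=X$.

Since $\sigma>0$, we have $V(S_x)=X$. The set $T=\{n:x\in V_n\}$ contains $S_x$. Hence $V(T)=X$ and $r(T)=w(\bar T)<\sigma$. Consider any $S$ with $d(S)\ge0$ and $V(S)\ne X$, and put $S_0=S\cap S_x$. By the definition of strength, $w(S_x\setminus S)\ge\sigma d(S_0)$.

- If $S\subseteq T$, then $V(S)\supsetneq X$, so $d(S_0)\ge d(S)\ge1$. The sets $\bar T$ and $S_x\setminus S$ are disjoint subsets of $\bar S$. Thus $w(\bar S)\ge r(T)+\sigma d(S)>r(T)(d(S)+1)$.
- If $S\not\subseteq T$, then $x\in V(S_0)\setminus V(S)$, so $d(S_0)\ge d(S)+1$. Thus $w(\bar S)\ge\sigma\,(d(S)+1)>r(T)(d(S)+1)$.

This proves the claim. The algorithm therefore finds a minimizer $S$ of $r$. If $\dim V(S)=2$, it picks a nonconstant $y\in V(S)$ and evaluates $M(w,y)$ and $M(w,-y)$. If the dimension is not 2, or neither margin is positive, no preference has positive margin.

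It remains to minimize $r$ and to evaluate $\sigma$. Both tasks minimize $h(S)/e(S)$ over subsets $S$ of a ground set $U$ with $e(S)>0$, where $h(S)=w(U\setminus S)$. In the first task $U=[N]$ and $e=d+1$. In the second, $U=S_{\pm y}$ and $e=d$. In both, $e$ takes values in $\{0,\dots,A-1\}$ and $e(\emptyset)>0$. Moreover $e$ is supermodular, because $\dim V(S)=A-\dim\sum_{n\in S}V_n^\perp$. It can be evaluated by Gaussian elimination.

We use Dinkelbach's iteration [15], together with the theorem that a submodular function given by an evaluation oracle can be minimized in strongly polynomial time [14]. Start from $U_0=\emptyset$. Given $U_i$, put $\lambda_i=h(U_i)/e(U_i)$, and let $U_{i+1}$ minimize the submodular function $h-\lambda_ie$. If the minimum is 0, then $U_i$ is optimal and we stop. Otherwise the minimum is negative, so $e(U_{i+1})>0$ and $\lambda_{i+1}<\lambda_i$. If the next iteration does not stop either, then

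$$(\lambda_{i+1}-\lambda_i)\,e(U_{i+1})\le h(U_{i+2})-\lambda_ie(U_{i+2})<(\lambda_{i+1}-\lambda_i)\,e(U_{i+2}).$$

Hence $e(U_{i+2})<e(U_{i+1})$, and there are at most $A$ iterations. ∎

## C Proof of Theorem 1

### C.1 Preliminaries

Each $R_{na}(t)$ is either $[-1,1]$ or the continuous image of a compact box, so it is a nonempty closed interval. By Lemma 1(a), so is $C_a(t)$. Step 4 is well defined by Lemma 3(b). Voters with zero right affect neither medians nor margins.

**Rescaling.** Apply an increasing affine map $\phi$ to ballot $n$. For $m\neq n$, this replaces $g_{nm}$ by $\phi\circ g_{nm}$ and $g_{mn}$ by $g_{mn}\circ\phi^{-1}$. So $B_n(t)$ is transformed coordinatewise by $\phi$, while the other boxes are unchanged. All intervals $R$, $C$, $J$ and all margins are unchanged. We may therefore rescale ballots freely.

**Lemma 4.** For all $a$ and $t$, we have $J_a(t)\subseteq C_a(t)$.

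*Proof.* Suppose $M(w,y)>0$. By Lemma 3(b), $\ell(S_y)>0$. Rescale so that $\theta_n=y|_{A_n}$ for $n\in S_y$. Then $g_{nm}$ is the identity for comparable supporters. Hence $y_b\in I_{nmb}$ for all $n\in S_y$ and $m\in S_y\cap N_b$, whether or not they are comparable. Lemma 1(d) gives $y\in B_n(t)$, and so $\nu(y)_a\in R_{na}(t)$, for every $n\in S_y$. A second application of Lemma 1(d) gives $\nu(y)_a\in C_a(t)$. ∎

### C.2 NestVote Is Resilient

Fix the ballots and let $t'\ge t+\|w-w'\|_1$. The intervals $I_{nma}$ do not depend on $w$, so Lemma 1(b) gives $B_n(w,t)\subseteq B_n(w',t')$.

It follows that $R_{na}(w,t)\subseteq R_{na}(w',t')$. Indeed, if the larger box is unbounded or contains a constant vector, the right side is $[-1,1]$. Otherwise both sides are images under the same map. By Lemma 1(b) again, $C_a$ is nested.

If $M(w',y)>t'$ for some $y$, then $M(w,y)>t$ by Lemma 3(b), and $J_a(w,t)=J_a(w',t')$. Otherwise Lemma 4 gives

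$$J_a(w,t)\subseteq C_a(w,t)\subseteq C_a(w',t')=J_a(w',t').$$

So $J_a$ is nested. By Lemma 2, $\rho_a$ is $L$-Lipschitz in $w$.

### C.3 Exact Recovery

**(i)** Rescale so that $\theta_n=x|_{A_n}$ for $n\in H$. By comparability, $I_{nma}=\{x_a\}$ for $n\in H$ and $m\in H\cap N_a$. Let $t<\ell(H)$. Lemma 1(c) gives $B_n(t)=\{x\}$ for $n\in H$. Since $\nu(x)=x$, we get $R_{na}(t)=\{x_a\}$. Lemma 1(c) then gives $C_a(t)=\{x_a\}$. By Lemma 4,

$$J_a(t)=\{x_a\}\qquad\text{for all $a$ and all }0\le t<\ell(H). \tag{2}$$

If $\ell(H)\ge K$, then $\rho=LKx=x/2$.

**(ii)** By Lemma 3(a), $M(w,x)\ge\sigma(H)-w(\bar H)\ge K$. So $J_a(t)=\{x_a\}$ for $t<K$, and $\rho=x/2$. The sufficient condition follows from $\sigma(H)\ge\kappa(H)/(A-2)$.

### C.4 Noisy Recovery

Rescale so that $|\theta_{na}-x_a|\le\varepsilon$ for $n\in H$ and $a\in A_n$. Put $\eta=10\varepsilon/\gamma\le1/2$.

Take distinct $n,m\in H$. Both ballots have range at least $\gamma-2\varepsilon>0$ on their overlap, so they are comparable. Let $\alpha<\beta$ be the extreme values of $\theta_m$ on the overlap. The affine function $u(z)=g_{nm}(z)-z$ has absolute value at most $2\varepsilon$ at $\alpha$ and at $\beta$.

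Let $z=\theta_{ma}$. The points $z,\alpha,\beta$ lie in $[-1-\varepsilon,1+\varepsilon]$, so their three pairwise distances sum to at most $4+4\varepsilon$. Therefore

$$|u(z)|\le2\varepsilon\,\frac{|z-\alpha|+|z-\beta|}{\beta-\alpha}\le\frac{8\varepsilon(1+\varepsilon)}{\gamma-2\varepsilon}-2\varepsilon .$$

Using $|z-x_a|\le\varepsilon$ and $\varepsilon\le\gamma/20\le1/10$, we obtain

$$|g_{nm}(\theta_{ma})-x_a|\le\frac{8.8\,\varepsilon}{0.9\,\gamma}\le\eta .$$

The bound $\eta$ also holds for $m=n$.

Now let $t<K$ and $n\in H$. By Lemma 1(c), every $y\in B_n(t)$ satisfies $\|y-x\|_\infty\le\eta$. As $x$ takes the values $\pm1$ and $\eta<1$, no such $y$ is constant. The difference $\nu(y)_a-y_a$ is an affine function of the value $y_a$. At the extremes of $y$ it equals $1-\max y$ and $-1-\min y$, both of absolute value at most $\eta$. Hence $\|\nu(y)-x\|_\infty\le2\eta$.

Lemmas 1(c) and 4 now give $J_a(t)\subseteq[x_a-2\eta,x_a+2\eta]$. Thus $|\rho_a-x_a/2|\le2\eta LK=\eta$, which is (iii).

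### C.5 Complexity

For fixed input intervals, there are $O(N)$ distinct sets $\{n:z<I_n\}$ and $\{n:z>I_n\}$. They are found by sorting endpoints, and the median changes only when $t$ reaches one of their leads. So the boxes $B_n(t)$ change at $O(N^2A)$ levels in total. Between two consecutive such levels, each $C_a(t)$ changes $O(N)$ times. Step 4 adds at most one breakpoint, computed by Lemma 3(c). The integral is thus a sum of polynomially many terms.

A box contains a constant vector exactly when its sides have a common point. To compute $R_{na}$ for a bounded box without one, write

$$\nu(y)_a=\frac{p-q}{p+q},\qquad p=\max_b(y_a-y_b),\quad q=\max_b(y_b-y_a).$$

This expression is nondecreasing in $y_a$ and nonincreasing in every other coordinate. Its extremes are therefore attained at two explicit corners. All numbers involved have polynomial bit length. ∎

## D Lower Bounds and Sparse Majority

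**Proof of Theorem 2.** Let $\rho^+$ and $\rho^-$ be the two outputs. Removing the $k$ changed voters from either profile gives the same profile, so $\|\rho^+-\rho^-\|_\infty\le2kL$. Let $a$ maximize $\theta_*$ and let $b$ minimize it. Nontrivial recovery gives $\rho^+_a-\rho^+_b\ge1$ and $\rho^-_a-\rho^-_b\le-1$. Subtracting yields $2\le4kL$. ∎

**Proof of Theorem 3.** Modify NestVote just before Step 5. At each level where some $J_b(t)$ is not a singleton, replace every $J_a(t)$ by $[-1,1]$.

Let $t'\ge t+\|w-w'\|_1$. If all original intervals are singletons at $(w',t')$, nestedness forces the same singletons at $(w,t)$. Otherwise the new intervals at $(w',t')$ equal $[-1,1]$. So the new families are nested, and Lemma 2 gives resilience. The running time stays polynomial. In cases (i) and (ii), no interval with $t<K$ is modified.

Suppose that $H\subseteq S_{\theta_*}$ is comparable with $\ell(H)>0$, and put $x=\nu(\theta_*)$. By (2), the vector integrand equals $x$ for $t<\ell(H)$. At every level the original $J_a(t)$ contains $J_a(0)=\{x_a\}$, so the integrand is always $x$ or $0$. The output is therefore $cx$ with $c\ge L\min\{\ell(H),K\}$. ∎

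**Sparse majority excludes part (iii).** Let two voters, each with right $K$, report $x=(-1,0,1)$ and $y=(-1,\frac1{20},1)$. Under sparse majority, any increase of one voter's right makes the output equivalent to that voter's ballot. By resilience, the output at the tie lies in $\operatorname{span}(x,\mathbf 1)\cap\operatorname{span}(y,\mathbf 1)$, so it is constant. But (iii), with $\gamma=2$ and $\varepsilon=1/20$, places it within $1/4$ of $x/2$. This is a contradiction.

**Majorities of the whole electorate.** Let $3k$ voters give scores $(0,1)$ to the first two of three alternatives. Let $k$ voters report $(0,1,2)$ and $k$ report $(0,1,3)$. Each of these two inequivalent preferences is supported by a comparable set that contains four fifths of the voters and scores every alternative at least $k$ times. No output recovers both, however large $k$ is.

## E Proof of Corollary 1

Fix a set $S$ of supporters, and let a new supporter $n$ draw distinct alternatives $a,b,c$ in this order. The space $\{y\in V(S):y_a=y_b=0\}$ has dimension at least $d(S)$. So there are at least $d(S)$ coordinates on which it does not vanish identically.

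If $c$ is one of them, some $y\in V(S)$ restricts to $(0,0,1)$ on $(a,b,c)$. Since $\theta_{*a}\ne\theta_{*b}$, this $y$ is not in $V_n$, and $d$ drops. The probability of this is at least $d(S)/(A-2)$. Hence

$$\mathbb E\,[d(S\cup\{n\})]\le(1-1/A)\,d(S).$$

Let $H$ be the set of random supporters, and choose $k$ disjoint groups in $H$, each of size $\lceil A\ln(kA/\delta)\rceil$. Each group $G$ has $\Pr[d(G)>0]\le\mathbb E[d(G)]\le\delta/k$. With probability at least $1-\delta$, all groups have $d(G)=0$.

Each $V_n$ with $n\in H$ is a hyperplane. On this event, for any $S\subseteq H$, every group must therefore have at least $d(S)$ members outside $S$. So $\sigma(H)\ge k\ge K+f$, and Theorem 1(ii) applies. ∎

## F Extensions

### F.1 The Optimal Threshold without Comparability

Let $A\ge3$, and replace $\sigma$ by $\kappa$ in the margin. By Lemma 3(a) and (b), the proofs in C.1 to C.4 remain valid. The resulting $L$-resilient rule keeps (i) and (iii), and returns $\nu(\theta_*)/2$ whenever some $H\subseteq S_{\theta_*}$ has

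$$\kappa(H)\ge\frac1{2L}+w(\bar H).$$

A set of $k$ identical complete ballots with unit rights has redundancy $k$, so Theorem 2 shows that the term $1/(2L)$ is optimal. The rule can be computed by enumerating sets of voters.

Under unanimity, one may also replace $\kappa$ by $\min\{\kappa,K\}$, which preserves Lemma 3(b). With unit rights, the preference of positive margin and its capped redundancy are then found by enumerating deletions of fewer than $K$ voters. This takes polynomial time for each fixed $L$.

### F.2 Using Another Rule as a Default

NestVote is cautious when its hypotheses fail. For example, it returns 0 everywhere if some alternative has no vote. One can substitute a more informative default.

Let $v$ be any $L'$-resilient rule with values in $[-1/2,1/2]^A$. In Step 5, replace $\pi(J_a(t))$ by the point of $J_a(t)$ closest to $2v_a$. Parts (i) to (iii) of Theorem 1 still hold, since their proofs use only that the integrand lies in $J_a(t)$. The output equals $v_a$ whenever $2v_a\in J_a(0)$.

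For a fixed value of $v_a$, the proof of Lemma 2 applies to the intervals $J_a-2v_a\subseteq[-2,2]$, with the bound 2 in place of 1. For fixed intervals, the output is 1-Lipschitz in $v_a$, because $2LK=1$. The combined rule is therefore $(2L+L')$-resilient.
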